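\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,parskip}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\phi}{\varphi}
\renewcommand{\models}{\Vdash}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\rel}[1]{\xrightarrow{#1}}
\newcommand{\voc}{\mathsf{voc}}
\newcommand{\depth}{\mathsf{depth}}
\newcommand{\ty}{\mathsf{ty}}
\newcommand{\Fm}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Sys}{\mathbb{S}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
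\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bk}{\mathbf{k}}

\title{The least test depth of an interpolant\\
in Propositional Dynamic Logic is computable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Propositional Dynamic Logic (PDL) has Craig interpolation, but Gattinger showed
that an interpolant for a test-free implication may have to use tests.
We determine how deeply these tests must be nested.
Given a PDL implication and a number $n$, it is decidable whether there is an
interpolant of test depth at most $n$, where validity is over all Kripke models.
For fixed $n$ our algorithm takes $(n+3)$-fold exponential time.
In particular, one can compute the least level of the test hierarchy of Berman and
Peterson at which a given PDL formula can be expressed.
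We also show that every depth is needed by some test-free implication with at most
two atomic programs.
\end{abstract}

\section{Introduction}

A program of PDL~\cite{FL79} may test a formula, and that formula may contain programs
with further tests. The \emph{test depth} counts this nesting.
Thus $\dia{a^*}p$ has test depth $0$, and if $\tau$ has test depth $n$ then
$\dia{(\tau?;a)^*}p$ has test depth $n+1$.

Borzechowski et al.~\cite{BGH26} proved that every valid PDL implication has an
interpolant. Gattinger~\cite{Gat26} then found a valid test-free implication all of
whose interpolants contain tests.
Which implications need tests, and how deeply nested?
Since validity is decidable, we can search for an interpolant of a given test depth.
But there are infinitely many candidates, because neither their modal depth nor the size
of their programs and tests is bounded, so the search never gives a negative answer.
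Our main result is a decision procedure for all depths.

\begin{theorem}\label{t:main}
There is an algorithm which, given PDL formulas $\phi$ and $\psi$, a finite vocabulary
$\sigma$ and a number $n\geq0$, decides whether there is a formula $\theta$ over $\sigma$
of test depth at most $n$ such that $\phi\to\theta$ and $\theta\to\psi$ are valid.
For fixed $n$ it runs in $(n+3)$-fold exponential time.
\end{theorem}

\begin{corollary}\label{c:main}
From a valid PDL implication one can compute an interpolant of least test depth.
From a PDL formula one can compute an equivalent formula of least test depth.
\end{corollary}

Validity always refers to the class of all Kripke models.
We do not claim that the time bound is optimal.

Sections~\ref{s:related} and~\ref{s:basics} cover earlier work and notation.
Section~\ref{s:overview} shows that all depths occur and outlines the main proof.
Sections~\ref{s:systems} and~\ref{s:derived} define the finite objects on which the
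algorithm works, and Sections~\ref{s:down} and~\ref{s:up} prove the two directions of its
correctness. Section~\ref{s:method} says how the results were obtained.

\section{Related Work}\label{s:related}

Tests add expressive power to PDL~\cite{BP81}, and so does each further level of
nesting~\cite{Ber78,Pet78}; see also~\cite[Chapter~10]{HKT00}.
These results separate the levels by examples.
We know of no earlier algorithm that computes the level of a given formula.
For linear temporal logic, the corresponding problem about nested ``until'' operators was
solved by Th\'erien and Wilke~\cite{TW01}.

On branching structures, Otto~\cite{Ott99} decides whether a $\mu$-calculus formula is
equivalent to a basic modal formula, and Jung and Ko{\l}odziejski~\cite{JK25} decide whether
two such formulas can be separated by one.
Boja\'nczyk and Walukiewicz~\cite{BW06} decide whether a regular language of finite trees
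is definable with the modalities EX and EF.
Those results allow arbitrary regular inputs, whereas ours must be PDL formulas.
On the other hand, each of their target languages has finitely many modalities,
whereas ours contain all regular programs over infinitely many tests.

We borrow several ideas.
Mosaics, that is, sets of types realized at indistinguishable states, are a standard tool
for deciding the existence of interpolants~\cite{JW21,AJM23}; see~\cite{KWZ25} for a survey
of that problem.
Computing with chains of arbitrary length is inspired by Place and Zeitoun~\cite{PZ19}.
The operation $\sharp$ on idempotents, and the argument for Lemma~\ref{l:values}, come from
work on limitedness~\cite{Leu91,Sim94,Col09}.
Finally, the countermodel of~\cite{Gat26} has a long chain which looks like a loop, together
with a detour by which the loop can catch up with any long move along the chain.
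Definition~\ref{d:sharp} turns this pattern into a rule.
Our proof shows that this rule, applied recursively, accounts for every failure of
interpolation at every test depth.

\section{Basics}\label{s:basics}

We use the usual Kripke semantics~\cite{HKT00} for the grammar
\[
\phi ::= \bot \mid p \mid \lnot\phi \mid \phi\land\phi \mid \dia{\alpha}\phi
\qquad\qquad
\alpha ::= a \mid \phi? \mid \alpha\cup\alpha \mid \alpha;\alpha \mid \alpha^*
\]
and put $[\alpha]\phi:=\lnot\dia{\alpha}\lnot\phi$.
Formulas inside tests count as subformulas.
The vocabulary $\voc(\phi)$ consists of the proposition letters and atomic programs in $\phi$.
A \emph{separator} for $\phi\to\psi$ is a formula $\theta$ such that $\phi\to\theta$ and
$\theta\to\psi$ are valid.
It is an \emph{interpolant} if also $\voc(\theta)\subseteq\voc(\phi)\cap\voc(\psi)$.

\begin{definition}
The \emph{test depth} of a formula is $0$ if it contains no test, and otherwise one more than
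the largest test depth of a formula $\tau$ such that $\tau?$ occurs in it.
Fix a finite vocabulary $\sigma$, with proposition letters $P$ and atomic programs $A$.
We write $\Fm_n$ for the set of formulas over $\sigma$ of test depth at most $n$.
In particular $\Fm_{-1}=\varnothing$.
\end{definition}

As in~\cite{Gat26}, modal depth ignores the structure of programs:
$\depth(\dia{\alpha}\chi)=\depth(\chi)+1$.

An \emph{edge} of a model is a triple $w\rel{a}w'$.
A \emph{path} is a finite sequence of consecutive edges, and there is an empty path at each
state. An $a$-edge \emph{matches} $a$, and the empty path at $w$ matches $\tau?$ if
$w\models\tau$. Matching extends to $\cup$, $;$ and $^*$ as for regular expressions.
A \emph{witness} for $\dia{\alpha}\chi$ is a path that matches $\alpha$ and ends in a state
satisfying $\chi$.
In a finite model, the nonempty paths matching $\alpha$ form a regular language over the edges.

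We call a set of formulas \emph{closed} if it is Fischer--Ladner closed.
The closure of a finite subset of $\Fm_n$ is a finite subset of $\Fm_n$.
A \emph{description} over a finite set $\Phi$ is a conjunction that contains, for each formula
of $\Phi$, either it or its negation.

The next fact is the filtration lemma.
It is usually stated for the coarsest suitable $\sim$, but its proof only uses that related
states agree on $\Phi$.

\begin{fact}[\cite{FL79,HKT00}]\label{f:filt}
Let $\Phi$ be closed and let $\sim$ be an equivalence relation on a model such that related
states agree on $\Phi$.
In the quotient, put an $a$-edge between two classes if there is one between some of their
members, and make a letter true at a class if it is true at some member.
Then every state agrees with its class on $\Phi$.
\end{fact}

\begin{lemma}\label{l:transfer}
Let $\Phi$ be closed under subformulas, and let $h$ be a map between models that sends
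$a$-edges to $a$-edges for all $a$.
Suppose that for every state $w$, the states $w$ and $h(w)$ agree on the letters in $\Phi$,
and each $\dia{\alpha}\chi\in\Phi$ true at $h(w)$ has a witness which is the image of a path
from $w$. Then $w$ and $h(w)$ always agree on $\Phi$.
\end{lemma}
\begin{proof}
By induction on formulas. For $\dia{\alpha}\chi$, the induction hypothesis for $\chi$ and for
the tests in $\alpha$ shows that a path is a witness iff its image is.
\end{proof}

\section{Examples and Overview}\label{s:overview}

We first iterate the example of~\cite{Gat26}.
Let $\phi_0:=\theta_0:=p$ and $\psi_0:=\lnot p$, and define
\begin{align*}
\phi_{n+1}&:=\dia{a^*}(q\land p)\land[a^*]\bigl(\dia{a}q\to(q\land\dia{b}\phi_n)\bigr),\\
\psi_{n+1}&:=s\land[a^*]\bigl(s\to(\lnot p\land([b]\psi_n\lor[a]s))\bigr),\\
\theta_{n+1}&:=\dia{((\dia{b}\theta_n)?;a)^*}p.
\end{align*}

\begin{theorem}\label{t:all}
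The test-free implication $\phi_n\to\lnot\psi_n$ is valid, and the least test depth of an
interpolant for it is $n$.
Hence, for every $n$, the fragment of PDL of test depth at most $n$ lacks Craig interpolation.
\end{theorem}
\begin{proof}
By induction, $\theta_n$ is an interpolant.
For $\phi_{n+1}\to\theta_{n+1}$, propagate $q$ backwards along a path to $q\land p$.
For $\theta_{n+1}\to\lnot\psi_{n+1}$, propagate $s$ forwards along a witness.

For the lower bound let $\sigma=\{a,b,p\}$.
We show by induction that for each finite $\Phi\subseteq\Fm_{n-1}$ there are pointed models of
$\phi_n$ and $\psi_n$ that agree on $\Phi$. For $n=0$ this is trivial.
For the step, let $\Phi\subseteq\Fm_n$ be finite and closed under subformulas, and let $\Psi$
be the closure of the set of formulas tested in $\Phi$.
Take disjoint models with states $x\models\phi_n$ and $y\models\psi_n$ that agree on $\Psi$.
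Add the following states for all $i\geq0$, omitting the $a$-successors when $i=0$.
\[
\begin{array}{llll}
\text{state}&a\text{-successors}&b\text{-successor}&\text{true letters}\\\hline
v_i&v_{i-1},\,u_{i-1}&x&q,\text{ and $p$ if }i=0\\
w_i&w_{i-1},\,u_{i-1}&x&p\text{ if }i=0\\
m_i&m_{i-1},\,u_{i-1}&x&s\\
u_i&w_{i-1},\,m_{i-1},\,u_{i-1}&y&s
\end{array}
\]
Then $v_i\models\phi_{n+1}$ and $m_i\models\psi_{n+1}$, and $v_i$ is $\sigma$-bisimilar to
$w_i$. So it suffices to show that $w_i$ and $m_i$ agree on $\Phi$ for large $i$.

First identify $x$ with $y$. In this quotient, each formula over $\sigma$ has the same truth
value at $w_i,m_i,u_i$ for all large $i$.
This follows by induction on the formula.
A witness from one of the three states becomes a witness from another if we replace its first
state and, when its first edge is an $a$-edge, replace its second state by $u_{i-1}$.
By Fact~\ref{f:filt}, the three states agree on $\Psi$ for large $i$ in the original model too.

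Now work in the original model and use induction on the formulas in $\Phi$.
Consider a witness from $w_i$ or $m_i$, with $i$ large.
If it begins with two $a$-edges, the other state reaches the same third state through
$u_{i-1}$, and no test notices the change.
Otherwise the witness contains at most two of the added states, and we exchange $w$ and $m$
in them.
\end{proof}

The proof of Theorem~\ref{t:main} removes one level of tests at a time. It has these steps.
\begin{enumerate}
\item[(1)] We define finite \emph{systems}, and say when a system is \emph{weakly} or
\emph{strongly $n$-solvable}.
\item[(2)] We translate $\phi\to\psi$ into a system $\Sys_0$.
If there is no separator in $\Fm_n$ then $\Sys_0$ is weakly $n$-solvable, and if $\Sys_0$ is
strongly $n$-solvable then there is no such separator (Lemma~\ref{l:top}).
\item[(3)] From a system $\Sys$ we compute a \emph{derived system} $\Sys^+$
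(Definition~\ref{d:derived}).
\item[(4)] If $\Sys$ is weakly $n$-solvable, then $\Sys^+$ is weakly $(n-1)$-solvable
(Lemma~\ref{l:down}).
\item[(5)] If $\Sys^+$ is strongly $(n-1)$-solvable, then $\Sys$ is strongly $n$-solvable
(Lemma~\ref{l:up}).
\item[(6)] At level $-1$, weak solvability implies a decidable condition, which implies strong
solvability (Lemma~\ref{l:bottom}). This closes the circle of implications.
\end{enumerate}

\section{Semigroups and Systems}\label{s:systems}

A system summarizes a path by an element of a finite semigroup.
The element $e^\sharp$ will describe what becomes possible when a path with summary $e$ can be
repeated at will.

\begin{definition}\label{d:values}
A \emph{$\sharp$-semigroup} is a finite semigroup $M$ with a map $e\mapsto e^\sharp$ on its
idempotents such that $e^\sharp=e\,e^\sharp e=e^\sharp e^\sharp$.
The \emph{$H$-values} of nonempty words over $M$ are defined inductively.
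\begin{itemize}
\item The one-letter word $m$ has the $0$-value $m$. Every $H$-value is an $(H+1)$-value.
\item If $w_1,w_2$ have $H$-values $m_1,m_2$, then $w_1w_2$ has the $(H+1)$-value $m_1m_2$.
\item If $N\geq1$ and $w_1,\dots,w_N$ have a common idempotent $H$-value $e$, then
$w_1\cdots w_N$ has the $(H+1)$-value $e^\sharp$.
\end{itemize}
\end{definition}

A word may have several $H$-values. We need a bound on $H$ that guarantees at least one.

\begin{fact}[Simon~\cite{Sim90}]\label{f:simon}
For every finite semigroup there is an $H_0$ such that each nonempty word over it has a
factorization tree of height at most $H_0$ in which the leaves are single letters, and every
inner node has either two children or children whose products are all the same idempotent.
\end{fact}

In particular, every sufficiently long word has a nonempty factor with idempotent product.

\begin{lemma}\label{l:values}
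For every $\sharp$-semigroup there is an $H$ such that all nonempty words have an $H$-value.
\end{lemma}
\begin{proof}
Let $M^1$ be $M$ with an identity added, and put $\|x\|:=|M^1x|$.
Then $\|xy\|\leq\min(\|x\|,\|y\|)$.
Call an idempotent $e$ \emph{unstable} if $e^\sharp\neq e$.
In that case $\|e^\sharp\|<\|e\|$. Indeed $M^1e^\sharp\subseteq M^1e$, and equality would give
$e=ye^\sharp$ for some $y$, whence $e=ee^\sharp=e^\sharp$.

Call a word \emph{tame} if none of its nonempty factors has an unstable idempotent as product.
By Fact~\ref{f:simon}, the product of a nonempty tame word is an $H_0$-value of it.

Cut an arbitrary word, from left to right, into shortest non-tame factors and a tame remainder.
Each of these factors is $uv$, where the product $e$ of $v$ is unstable, and both $u$ and $v$
without its last letter are tame.
So the factor has an $(H_0+3)$-value $xe^\sharp$ with $x\in M^1$, and $\|xe^\sharp\|<\|e\|$.
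The word formed by these values has a smaller maximal norm of a letter than the original word.
Induction on this maximum gives the lemma, with $H=(|M|+1)(H_0+4)$.
\end{proof}

\begin{definition}
A \emph{system} consists of the following data.
\begin{itemize}
\item A finite nonempty set $T$ of \emph{types}, a \emph{label} $\lambda(t)\subseteq P$ for
each type, and a relation $\rel{a}$ on $T$ for each $a\in A$.
\item A $\sharp$-semigroup $M$ with elements $\ell(a,U)$ for $a\in A$ and $U\subseteq T$.
\item A semigroup morphism $m\mapsto\underline m$ from $M$ to the binary relations on $T$,
such that $\underline{\ell(a,U)}=\{(t,t')\mid t\rel{a}t'\text{ and }t'\in U\}$.
\item For each type, a family of subsets of $M$, called its \emph{demands}.
\item A family of nonempty subsets of $T$, called \emph{goals}.
\end{itemize}
We say that $m$ \emph{carries} $t$ if $(t,t')\in\underline m$ for some $t'$.
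\end{definition}

\begin{definition}
A \emph{typed model} is a finite Kripke model over $\sigma$ with a nonempty set
$Z(g)\subseteq T$ for each state $g$.
The $H$-values of a nonempty path $g_0\rel{a_1}g_1\cdots\rel{a_l}g_l$ are those of the word
$\ell(a_1,Z(g_1))\cdots\ell(a_l,Z(g_l))$.

A \emph{route} has a start state, an end state, a nonempty set of paths between them, and a
single value in $M$. Routes are built as follows.
\begin{itemize}
\item An edge $g\rel{a}g'$ together with a set $U\subseteq Z(g')$ is a route.
Its only path is that edge and its value is $\ell(a,U)$.
\item Consecutive routes $\rho,\rho'$ give a route $\rho\rho'$. Paths are concatenated and
values are multiplied.
\item If $\rho$ ends where it starts and has an idempotent value $e$, then $\rho^\sharp$ is a
route with value $e^\sharp$. Its paths are the concatenations of two or more paths of $\rho$.
\end{itemize}
\end{definition}

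Induction on routes, using $e^\sharp=e^\sharp e$, shows:
\begin{equation}\label{e:range}
\text{if a route with value $m$ ends in $g'$ and $(t,t')\in\underline m$, then $t'\in Z(g')$.}
\end{equation}

\begin{definition}
Let $\Phi$ be a finite set of formulas.
A typed model is a \emph{strong $\Phi$-solution} if some $Z(g)$ includes a goal and the
following hold for all states $g$ and all $t\in Z(g)$.
\begin{enumerate}
\item[(S1)] For each letter $p\in\Phi$ we have $g\models p$ iff $p\in\lambda(t)$.
\item[(S2)] Each demand of $t$ contains the value of a route from $g$.
\item[(S3)] For each $\dia{\alpha}\chi\in\Phi$ true at $g$, either the empty path at $g$ is a
witness, or there is a route from $g$ whose paths are all witnesses and whose value carries $t$.
\end{enumerate}
A \emph{weak $(\Phi,H)$-solution} is defined in the same way, with (S2) and (S3) replaced by:
\begin{enumerate}
\item[(W2)] For each demand of $t$ there is a nonempty path from $g$ whose $H$-values all lie
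in that demand.
\item[(W3)] Each $\dia{\alpha}\chi\in\Phi$ true at $g$ has a witness from $g$ which is empty
or whose $H$-values all carry~$t$.
\end{enumerate}
A system is \emph{strongly $n$-solvable} if it has a strong $\Phi$-solution for all finite
$\Phi\subseteq\Fm_n$.
It is \emph{weakly $n$-solvable} if it has a weak $(\Phi,H)$-solution for all such $\Phi$ and
all $H$.
\end{definition}

A solution for $\Phi$ is also one for every subset of $\Phi$, so we may always enlarge $\Phi$.

\begin{lemma}\label{l:top}
From $\phi,\psi,\sigma$ one can compute in doubly exponential time a system $\Sys_0$, with at
most exponentially many types, such that for all $n\geq0$:
\begin{enumerate}
\item[(a)] if $\phi\to\psi$ has no separator in $\Fm_n$, then $\Sys_0$ is weakly $n$-solvable;
\item[(b)] if $\Sys_0$ is strongly $n$-solvable, then $\phi\to\psi$ has no separator in $\Fm_n$.
\end{enumerate}
\end{lemma}
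\begin{proof}
Let $\Delta$ be the closure of $\{\phi,\psi\}\cup P$.
The type of a state is the set of formulas of $\Delta$ true there.
Let $T$ consist of the types that occur in some model, and put $\lambda(t):=t\cap P$.
For each atomic program $a$ of $\sigma$ or $\Delta$, put $t\rel{a}t'$ if some model has an
$a$-edge from a state of type $t$ to one of type $t'$.
All this is computable in exponential time~\cite{Pra80}.
It makes $T$ into a model $\cT$, and by Fact~\ref{f:filt} the state $t$ of $\cT$ has type $t$.
The goals are the sets $\{t,t'\}$ with $\phi\in t$ and $\psi\notin t'$.

For each type $t$ and diamond formula $\delta\in t$, take the witnesses for $\delta$ from $t$
in $\cT$, and cut each of them just before its first edge with a program outside $A$, if any.
Call the resulting set $L_{t,\delta}$.
It is accepted by a nondeterministic automaton of exponential size whose states remember the
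current type.
Thus there is a finite $A$-labelled graph with an edge-preserving map $\ty$ to $\cT$, such that
$L_{t,\delta}$ is the image of the paths from an initial state $q_{t,\delta}$ to a final state.
Let $Q$ be the disjoint union of these graphs and of $T$ itself, on which $\ty$ is the identity.

Let $M$ consist of the relations on $Q$ contained in $T^2\cup(Q\setminus T)^2$, and put
\[
e^\sharp:=e,\qquad \underline m:=m\cap T^2,\qquad
\ell(a,U):=\{(q,q')\mid q\rel{a}q'\text{ and }\ty(q')\in U\}.
\]
For each $L_{t,\delta}$ that does not contain the empty path, $t$ has one demand: the set of
all $m$ that relate $q_{t,\delta}$ to a final state.
Since $\sharp$ is trivial, the only value of a word is its product.

(a) Let $\Phi\subseteq\Fm_n$ be finite and closed, with $P\subseteq\Phi$.
Take a model that realizes every satisfiable combination of a type and a description over
$\Phi$. Let $\cG$ be its quotient by agreement on $\Phi$, restricted to $\sigma$, and let
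$Z(g)$ be the set of types of the members of $g$.
Some $Z(g)$ includes a goal. Otherwise the disjunction of the descriptions consistent with
$\phi$ would be a separator.

Given $t\in Z(g)$, choose $w\in g$ of type $t$. Condition (S1) is clear.
The image in $\cG$ of a witness from $w$ gives (W3), by Fact~\ref{f:filt}.
For (W2), take a witness for $\delta$ from $w$, cut it as above, and use its image in $\cG$.

(b) Let $\theta\in\Fm_n$, let $\Phi$ be its set of subformulas, and take a strong
$\Phi$-solution $\cG$.
Let $\cN$ have the states $(t,g)$ with $t\in Z(g)$, the valuation given by $t$, and for
$a\in A$ an edge $(t,g)\rel{a}(t',g')$ whenever $t\rel{a}t'$ and $g\rel{a}g'$.
Add a disjoint copy of $\cT$, and for $c\notin A$ add an edge $(t,g)\rel{c}t'$ whenever
$t\rel{c}t'$.

A route with value $m$ has a path $g_0\rel{a_1}\cdots\rel{a_l}g_l$ such that
$m=\ell(a_1,U_1)\cdots\ell(a_l,U_l)$ for some $U_i\subseteq Z(g_i)$.
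So if $(q,q')\in m$ and $\ty(q)\in Z(g_0)$, there is a path from $q$ to $q'$ whose types,
paired with the $g_i$, form a path of $\cN$.
By (S1), (S3) and Lemma~\ref{l:transfer}, applied to the pairs and their $A$-edges, $(t,g)$
and $g$ agree on $\theta$.
By (S2), for each diamond formula $\delta\in t$ some path of $L_{t,\delta}$ lifts to a path
from $(t,g)$, and the part that was cut off lifts to the copy of $\cT$.
So $(t,g)$ has type $t$, again by Lemma~\ref{l:transfer}.
A goal now gives a state satisfying $\phi$ and a state satisfying $\lnot\psi$ which agree on
$\theta$. Hence $\theta$ is not a separator.
\end{proof}

Call a system \emph{consistent} if there is a set $\Sigma\subseteq T$ which includes a goal,
such that every demand of every $t\in\Sigma$ meets the closure of
$\{\ell(a,U)\mid a\in A,\ U\subseteq\Sigma\}$ under products and $\sharp$.

\begin{lemma}\label{l:bottom}
A weakly $(-1)$-solvable system is consistent, and a consistent system is strongly
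$(-1)$-solvable.
\end{lemma}
\begin{proof}
For the first claim, take a weak $(\varnothing,H)$-solution with $H$ from
Lemma~\ref{l:values}, and let $\Sigma$ be the union of the sets $Z(g)$.
For the second, use a single state $g$ with a loop for each $a\in A$ and with $Z(g)=\Sigma$.
\end{proof}

\section{The Derived System}\label{s:derived}

Fix a system $\Sys$.
A \emph{mosaic} is a nonempty set of types with a common label.
For mosaics we write $S\rel{a}S'$ if each $t\in S$ has an $a$-successor in $S'$.

A \emph{flag} is a sequence $\bS=(S_0,\dots,S_k)$ of mosaics with
$S_0\supseteq\dots\supseteq S_k$.
One should think of its entries as the types that remain possible for a state when it is
examined with increasing precision.
For flags of equal length, $\subseteq$ and $\rel{a}$ are read entrywise.
A \emph{reindexing} of $\bS$ is a flag $(S_{\iota(0)},\dots,S_{\iota(k')})$ with $\iota$
nondecreasing. An example is the truncation
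\[
\bS|j:=(S_0,\dots,S_{j-1},S_j,\dots,S_j),
\]
which has the same length as $\bS$. Note that $\bS\subseteq\bS|j$.

An \emph{arrow} is a triple $(\bS,m,\bS')$, where $m\in M$ and the \emph{source} $\bS$ and
\emph{target} $\bS'$ are flags of equal length. We put
\[
(\bS,m,\bS')(\bS',m',\bS''):=(\bS,mm',\bS''),\qquad
(\bS,e,\bS)^\sharp:=(\bS,e^\sharp,\bS)\quad\text{for idempotent }e.
\]
The arrows of a fixed length form a $\sharp$-semigroup once we add a zero for the undefined
products. To reindex an arrow is to reindex both its flags by the same map.

\begin{definition}
A \emph{bundle} is a set of arrows that is closed under reindexing and under \emph{shrinking},
that is, replacing a source $\bS$ by a flag $\bV\subseteq\bS$.
The product $EF$ of bundles is the set of defined products $xy$ with $x\in E$ and $y\in F$.
For a bundle $F$ and flags of equal length, we write $\bS\Rightarrow_F\bS'$ if for each index
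$j$ and each $t\in S_j$ there is an arrow $(\bS|j,m,\bS'|j)\in F$ such that $m$ carries $t$.
\end{definition}

Products of bundles are bundles. The relation $\Rightarrow_F$ is preserved by reindexing both
flags and by shrinking the first, and it grows with $F$.

An arrow has at most $2|T|$ distinct columns $(S_i,S'_i)$.
So there is an arrow of length $2|T|$ such that each of the two is a reindexing of the other.
Hence a bundle is determined by its arrows of length $2|T|$, and there are finitely many bundles.

The next definition is the main one.
Along a loop we may pass from a flag to a smaller one, provided that every type which is left
behind can catch up. Catching up may use such passages again, so we take a greatest fixed point.

\begin{definition}\label{d:sharp}
Let $E$ be an idempotent bundle and $F$ any bundle.
An \emph{$(E,F)$-drop} is an arrow $(\bS,f,\bS')$ such that
\begin{itemize}
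\item $f$ is idempotent, $\bS\supseteq\bS'$ and $\bS\Rightarrow_F\bS'$, and
\item $(\bC,f,\bC)\in E$ for some flag $\bC$ whose entries include all entries of $\bS$ and $\bS'$.
\end{itemize}
Let $F_0$ be the set of all arrows.
Let $F_{r+1}$ be the closure under products and $\sharp$ of $E$ together with the
$(E,F_r)$-drops. Put $E^\sharp:=\bigcap_rF_r$.
\end{definition}

In the second condition, every flag $\bU$ with entries from $\bC$ is a reindexing of $\bC$,
so $(\bU,f,\bU)\in E$.

\begin{lemma}\label{l:sharp}
Each $F_r$ is a bundle, and $E^\sharp=F_r$ for all large $r$.
In particular $E^\sharp$ is generated by $E$ and the $(E,E^\sharp)$-drops under products and
$\sharp$. With this operation the bundles form a $\sharp$-semigroup.
\end{lemma}
\begin{proof}
Suppose $F_r$ is a bundle and let $F:=F_{r+1}$.
The generators of $F$ are closed under reindexing, which commutes with both operations.
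So $F$ is closed under reindexing.

We claim that $F\subseteq EFE$. This holds for $E=EEE$.
A drop $x=(\bS,f,\bS')$ equals $(\bS,f,\bS)\,x\,(\bS',f,\bS')$.
Membership in $EFE$ is preserved by products, and by $\sharp$ because $x^\sharp=xx^\sharp x$.
This proves the claim.
Since $EFE\subseteq FF\subseteq F$, we get $F=EFE=FF$.
It follows that $F$, like $E$, is closed under shrinking.
Finally $F_{r+1}$ depends monotonically on $F_r$, so the sequence decreases and becomes constant.
\end{proof}

\begin{definition}\label{d:derived}
The \emph{derived system} $\Sys^+$ is given as follows.
\begin{itemize}
\item Its set of types $T^+$ consists of the mosaics, with their labels and the relations $\rel{a}$.
\item Its $\sharp$-semigroup $M^+$ consists of the bundles.
\item For $\Sigma\subseteq T^+$, the bundle $\ell^+(a,\Sigma)$ consists of the arrows
$(\bS,\ell(a,U),\bS')$ such that $\bS\rel{a}\bS'$ and every entry of $\bS'$ belongs to $\Sigma$
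and includes $U$.
\item $\underline E:=\{(S,S')\mid(S,m,S')\in E\text{ for some }m\}$, where mosaics are read as
flags of length one.
\item For each $t\in S$ and each demand $K$ of $t$, the mosaic $S$ has the demand
\[\{E\mid(S,m,S')\in E\text{ for some $m\in K$ and some }S'\}.\]
\item Its goals are the singletons $\{S\}$ where $S$ is both a mosaic and a goal of $\Sys$.
\end{itemize}
\end{definition}

This is a system. It is computable from $\Sys$, since all operations on bundles can be carried
out on arrows of length $2|T|$. Moreover
\begin{equation}\label{e:size}
|T^+|\leq2^{|T|}\qquad\text{and}\qquad\log_2|M^+|\leq|M|\cdot2^{4|T|^2}.
\end{equation}

\section{Removing a Level of Tests}\label{s:down}

\begin{lemma}\label{l:down}
Let $n\geq0$. If $\Sys$ is weakly $n$-solvable, then $\Sys^+$ is weakly $(n-1)$-solvable.
\end{lemma}

For this section fix a finite closed $\Psi\subseteq\Fm_{n-1}$ and a number $H$.
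We construct a weak $(\Psi,H)$-solution $\cB$ of $\Sys^+$.
For a state $g$ of any model, let $\bar g$ be the set of formulas of $\Psi$ true at $g$.

\paragraph{The model $\cB$.}
Let $\Sigma$ be any map from subsets of $\Psi$ to subsets of $T^+$, let $H'\leq H$, and let
$E\in M^+$. There is a program $\alpha(\Sigma,H',E)$ matched by exactly those nonempty paths
$g_0\rel{a_1}\cdots\rel{a_l}g_l$ for which the word
\[
\ell^+(a_1,\Sigma(\bar g_1))\cdots\ell^+(a_l,\Sigma(\bar g_l))
\]
has the $H'$-value $E$.
To build it, follow Definition~\ref{d:values}, starting from the programs $a;\chi?$ where
$\chi$ is a description over $\Psi$.
If $n=0$, write just $a$. If no word qualifies, omit the program.
Let $\Pi$ be the finite set consisting of $A$ and of $\alpha;\alpha^*$ for all these programs
$\alpha$. Define finite subsets of $\Fm_n$ by
\[
\Phi_0:=\Psi\cup P,\qquad
\Phi_{j+1}:=\Phi_j\cup\{\dia{\beta}\chi\mid\beta\in\Pi,\ \chi\text{ a description over }\Phi_j\}.
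\]
Write $g\equiv_jg'$ if $g$ and $g'$ agree on $\Phi_j$.
For each $\nu$ choose a weak $(\Phi_\nu,\nu)$-solution $\cG_\nu$ of $\Sys$.
For $g$ in $\cG_\nu$ put
\[
Z_j(g):=\bigcup\{Z(y)\mid y\text{ in }\cG_\nu,\ y\equiv_jg\}.
\]
This is a mosaic by (S1), and it decreases with $j$.
So a nondecreasing tuple $\bj$ gives a flag $Z_\bj(g)$.
We write $\bj+o$ for the tuple obtained by adding $o$ to all entries. The finite sets
\[
X_j:=\{(\bar g,S)\mid g\text{ in }\cG_\nu\text{ for some }\nu\geq j,\ \varnothing\neq S\subseteq Z_j(g)\}
\]
decrease, so they are constant from some $J$ on.
From now on we only consider $\nu\geq J$.
Let $\cB$ be the quotient of the disjoint union of these $\cG_\nu$ under $g\mapsto\bar g$.
Type it by $Z^+(b):=\{S\mid(b,S)\in X_J\}$.
Then $Z_j(g)\in Z^+(\bar g)$ for all $j\geq J$.
A path $\pi$ of $\cG_\nu$ has an image $\bar\pi$ in $\cB$.

\begin{definition}
Let $\pi$ be a nonempty path from $g$ to $g'$ in $\cG_\nu$.
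A bundle $F$ \emph{tracks} $\pi$ with \emph{width} $h$ and \emph{loss} $d\geq1$ if for each
nondecreasing $h$-tuple $\bj$ with entries in $[J,\nu-d]$ there is a $d$-value $m$ of $\pi$
such that $(Z_{\bj+d}(g),m,Z_\bj(g'))\in F$.
\end{definition}

This remains true if $d$ increases or $h$ decreases.
The point of the next lemma is that the loss depends neither on the length of the path nor on $\nu$.

\begin{lemma}\label{l:track}
For all $H'\leq H$ and $h\geq1$ there is a $d$ such that, for every $\nu$ and every nonempty
path $\pi$ of $\cG_\nu$, each $H'$-value of $\bar\pi$ tracks $\pi$ with width $h$ and loss $d$.
\end{lemma}
\begin{proof}
We use induction on $H'$, for all $h$ at once.

If $H'=0$, then $\pi$ is an edge $g\rel{a}g'$ and the value is $\ell^+(a,Z^+(\bar g'))$.
Take $d=1$ and $m=\ell(a,Z(g'))$.
We only have to check that $Z_{j+1}(g)\rel{a}Z_j(g')$ for $j<\nu$.
Let $t\in Z(y)$ with $y\equiv_{j+1}g$, and let $\chi$ describe $g'$ over $\Phi_j$.
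Then $y\models\dia{a}\chi$. By (W3) there is an edge $y\rel{a}y'$ with $y'\equiv_jg'$ such that
$t$ has an $a$-successor in $Z(y')$, as required.

For a product of two values, double the loss.

It remains to treat a value $E^\sharp$, where $E$ is idempotent.
Call a path a \emph{block} if its image has the $(H'-1)$-value $E$.
By induction there is a $d$ such that $E$ tracks all blocks with width $2h$ and loss $d$.
Let $F_r$ be as in Definition~\ref{d:sharp}.
We show by induction on $r$ that, for some loss $d_r$, the bundle $F_r$ tracks all nonempty
concatenations of blocks with width $h$ and loss $d_r$.
This suffices, since $E^\sharp=F_r$ for some $r$ and there are finitely many $E$.
For $r=0$ it follows from Lemma~\ref{l:values}.

For the step, choose $R$ such that every sequence of $R$ consecutive arrows of length $2h$ has
a nonempty factor with idempotent product. Put
\[
D:=Rd,\qquad B:=(d_r+2)\cdot(\text{number of flags of length }h),\qquad O:=(B+1)D.
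\]
Let $\pi$ consist of $N$ blocks, the $i$th leading from $g_{i-1}$ to $g_i$.
Fix a nondecreasing $h$-tuple $\bj$ with entries in $[J,\nu-O-D]$.
For an \emph{offset} $o\in[0,O+D]$ write $\bZ(i,o):=Z_{\bj+o}(g_i)$.

\emph{Step 1: catching up.} We claim that
\begin{equation}\label{e:catch}
\bZ(i,o)\Rightarrow_{F_r}\bZ(i',o')\qquad\text{whenever }i<i'\text{ and }o\geq o'+d_r.
\end{equation}
By shrinking we may assume $o=o'+d_r$.
Fix an index $l$, let $j$ be the entry of $\bj+o'$ at $l$, and let $t\in Z_{j+d_r}(g_i)$.
Choose $y\equiv_{j+d_r}g_i$ with $t\in Z(y)$.
Let $\chi$ describe $g_{i'}$ over $\Phi_j$, and let $\alpha:=\alpha(Z^+,H'-1,E)$, where $Z^+$
is taken to be empty outside $\cB$.
The formula $\dia{\alpha;\alpha^*}\chi\in\Phi_{j+1}$ holds at $g_i$, and hence at $y$.
By (W3) there is a nonempty concatenation of blocks from $y$ to some $y'\equiv_jg_{i'}$, all of
whose $\nu$-values carry $t$.
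Track it by $F_r$, using the tuple $\bj+o'$ with all entries after $l$ replaced by $j$.
Since $y\equiv_{j+d_r}g_i$ and $y'\equiv_jg_{i'}$, the resulting arrow has the form
$(\bZ(i,o)|l,m,\bZ(i',o')|l)$.
Here $m$ is a $d_r$-value and $d_r\leq\nu$, so $m$ carries $t$. This proves~\eqref{e:catch}.

\emph{Step 2: phases.}
We now traverse $\pi$, starting at position $0$ with offset $O$.
Each block costs $d$ units of offset, and we try to win them back by drops.
As long as more than $R$ blocks remain, we run a \emph{phase} from the current position $i$ and
offset $o$. Step~3 will show that $o\geq D$.

Merge $\bj+o$ and $\bj+o+D$ into a nondecreasing $2h$-tuple $\bk$.
For $u=1,\dots,R$, tracking gives an arrow in $E$ from $Z_{\bk-(u-1)d}(g_{i+u-1})$ to
$Z_{\bk-ud}(g_{i+u})$.
By reindexing we obtain two sequences of arrows in $E$ with the same middle components:
a \emph{coarse} one from $\bZ(i,o)$ to $\bZ(i+R,o-D)$, and a \emph{fine} one from $\bZ(i,o+D)$
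to $\bZ(i+R,o)$.
Some nonempty factor of the merged sequence has an idempotent product $(\bC,f,\bC)$, which
lies in $E$. Let $\bS\supseteq\bS'$ be the coarse and fine parts of $\bC$.
\begin{itemize}
\item If $\bS\Rightarrow_{F_r}\bS'$, then $(\bS,f,\bS')$ is an $(E,F_r)$-drop.
Use the coarse arrows before the factor, then the drop, then the fine arrows.
The phase ends with offset $o$.
\item Otherwise the phase \emph{fails at $\bS$}. Use the coarse arrows throughout.
The phase ends with offset $o-D$.
\end{itemize}
In both cases we get an arrow of $F_{r+1}$ whose middle component is a $(d+R)$-value of these
$R$ blocks.

\emph{Step 3: few phases fail.}
Number the failing phases from $0$. Phase number $q$ among them starts with offset $O-qD$.
Suppose numbers $q$ and $q'\geq q+d_r+2$ fail at the same flag $\bS$.
From the earlier one, $\bS=\bZ(i_1,o_1)$ with $o_1\geq O-(q+1)D$.
In the later one, the fine flag is $\bS'=\bZ(i_2,o_2)$ with $i_2>i_1$ and $o_2\leq O-(q'-1)D$.
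So $o_1\geq o_2+d_r$, and~\eqref{e:catch} gives $\bS\Rightarrow_{F_r}\bS'$, a contradiction.
Thus at most $d_r+2$ phases fail at each flag, and at most $B$ fail altogether.
This argument applies to every initial sequence of phases, so the offset between phases never
falls below $O-BD=D$.

\emph{Step 4: combining the arrows.}
At the end, between $1$ and $R$ blocks remain and the offset is at least $Rd$.
Tracking these blocks by $E$, and shrinking the first source, we reach $\bZ(N,0)$.
We now have consecutive arrows in $F_{r+1}$ from $\bZ(0,O)$ to $\bZ(N,0)$.
Apply Lemma~\ref{l:values} to the $\sharp$-semigroup of arrows of length $h$.
It gives this sequence an $H_1$-value, where $H_1$ does not depend on $\pi$ or $\nu$.
That value is an arrow $(\bZ(0,O),m,\bZ(N,0))$.
It lies in $F_{r+1}$, which is closed under products and $\sharp$, and $m$ is a
$(d+R+H_1)$-value of $\pi$.
By shrinking, $d_{r+1}:=\max(O+D,\,d+R+H_1)$ is a suitable loss.
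\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:down}]
Some $Z(g)$ in $\cG_J$ includes a goal $S$. Then $S$ is a mosaic and $S\in Z^+(\bar g)$.
Condition (S1) is inherited from the $\cG_\nu$.

Let $d$ be given by Lemma~\ref{l:track} for $H$ and width $1$, and let $S\in Z^+(b)$.
Since $X_J=X_{J+d}$, there are $\nu\geq J+d$ and $g$ in $\cG_\nu$ with $\bar g=b$ and
$S\subseteq Z_{J+d}(g)$.
By tracking and shrinking, if $\pi$ is a nonempty path from a state $y\equiv_{J+d}g$, then each
$H$-value of $\bar\pi$ contains an arrow $(S,m,S')$ where $m$ is a $\nu$-value of $\pi$.

For (W2), let $t\in S$ and let $K$ be a demand of $t$.
Choose $y\equiv_{J+d}g$ with $t\in Z(y)$, and let $\pi$ be given by (W2) in $\cG_\nu$.
Then all $H$-values of $\bar\pi$ lie in the corresponding demand of $S$.
For (W3), take any witness $\pi$ from $g$.
By Fact~\ref{f:filt} its image is a witness from $b$. If it is nonempty, all its $H$-values
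carry $S$.
\end{proof}

\section{Countermodels and the Algorithm}\label{s:up}

\begin{lemma}\label{l:up}
Let $n\geq0$. If $\Sys^+$ is strongly $(n-1)$-solvable, then $\Sys$ is strongly $n$-solvable.
\end{lemma}

Fix a finite $\Phi\subseteq\Fm_n$ closed under subformulas.
Let $\Psi\subseteq\Fm_{n-1}$ consist of the formulas tested in $\Phi$ and their subformulas.
Let $\cB$, with typing $Z^+$, be a strong $\Psi$-solution of $\Sys^+$.
Choose a route for each of the finitely many instances of (S2) and (S3) in $\cB$ that need one.

Take a morphism $\eta$ from the nonempty words over the edges of $\cB$ to a finite semigroup
which recognizes, for each $\dia{\alpha}\chi\in\Phi$, the set of nonempty paths matching $\alpha$.
Let $N\geq1$ be such that all $N$th powers in that semigroup are idempotent.
In the chosen routes, replace each subroute $\rho^\sharp$ by $(\rho^N)^\sharp$, working from the
inside out. This keeps the values and only removes paths. By induction we may now assume:
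\begin{equation}\label{e:eta}
\text{for each subroute $\rho^\sharp$, all paths of $\rho$ have the same $\eta$-image, and it is idempotent.}
\end{equation}

\paragraph{The skeleton.}
We unfold a route $\rho$ into a graph $K(\rho)$ with an entry and an exit.
For an edge, it is a single edge with distinct ends.
For $\rho\rho'$, glue the exit of $K(\rho)$ to the entry of $K(\rho')$.
For $\rho^\sharp$, take three copies of $K(\rho)$, and glue the exit of the first, both ends of
the second, and the entry of the third into one vertex $v$.
We call $v$ a \emph{hub} and the second copy its \emph{loop}.
We write $\rho_v:=\rho$ and let $E_v$ be the value of $\rho$.

Each $K(\rho)$ has a unique first edge, and its paths from entry to exit project to the paths
of $\rho$. Let $K$ be the disjoint union of the $K(\rho)$ for the chosen routes, with one extra
isolated vertex for each state of $\cB$.
Each vertex $x$ of $K$ lies over a state $\bar x$ of $\cB$.
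Let $H\geq1$ bound the nesting of loops in $K$, let $\delta\geq1$ bound the modal depth in
$\Phi$, and put $k:=\delta H$.

\begin{definition}
The states of $\cG$ are the pairs $(x,\bS)$ where $x$ is a vertex of $K$ and
$\bS=(S_0,\dots,S_k)$ is a flag with entries in $Z^+(\bar x)$.
The letters true there are those in the label of $S_0$, and $Z(x,\bS):=S_k$.
There is an edge $(x,\bS)\rel{a}(x',\bS')$ in each of three cases.
\begin{description}
\item[Plain:] $x\rel{a}x'$ in $K$ and $\bS\rel{a}\bS'$.
\item[Shift:] $x$ is a hub, $x\rel{a}x'$ is the first edge of its loop,
$S_{i+1}\rel{a}S'_i$ for all $i<k$, and $\bS\Rightarrow_{E_x^\sharp}\bU\rel{a}\bS'$ for some
flag $\bU$.
\item[Jump:] $x_0\rel{a}x'$ is the first edge of $K(\rho)$ for a chosen route $\rho$, where
$\bar x_0=\bar x$, and $S_0\rel{a}S'_k$.
\end{description}
\end{definition}

The projection $(x,\bS)\mapsto\bar x$ sends edges to edges.
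Condition (S1) holds in $\cG$, and constant flags show that some $Z(g)$ includes a goal.
We first realize arrows by routes. A drop will be spread over $k+1$ turns of a loop.

\begin{lemma}\label{l:realize}
Let $(x,\bS)$ be a state of $\cG$.
\begin{enumerate}
\item[(a)] Suppose a copy of $K(\rho)$ in $K$ leads from $x$ to $x'$, and the value of $\rho$
contains $(\bS,m,\bS')$.
Then $\cG$ has a route with value $m$ from $(x,\bS)$ to $(x',\bS')$ whose paths project to
paths of $\rho$. Its first factor is a plain edge over the first edge of the copy.
\item[(b)] Suppose $x$ is a hub and $(\bS,m,\bS')\in E_x^\sharp$.
Then $\cG$ has a route with value $m$ from $(x,\bS)$ to $(x,\bS')$ whose paths project to
nonempty concatenations of paths of $\rho_x$.
\end{enumerate}
\end{lemma}
\begin{proof}
By reindexing and~\eqref{e:range}, if a route of $\cB$ ends in $b$, then the targets of the
arrows in its value have all their entries in $Z^+(b)$.
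So all pairs used below are states of $\cG$.

We prove (a) by induction on $\rho$. For an edge use the definition of $\ell^+$, and for
$\rho\rho'$ factor the arrow.
For $\rho^\sharp$, with hub $v$ and $E:=E_v$, we have $E^\sharp=EE^\sharp E$.
So it suffices to derive (b) for $v$ from (a) for its loop.

We do this by induction on the generation of $E^\sharp$ in Lemma~\ref{l:sharp}.
Arrows of $E$ are covered by (a). Products and $\sharp$ are realized by the same operations on
routes. It remains to consider an $(E,E^\sharp)$-drop $(\bS,f,\bS')$, with flag $\bC$.
For $u=0,\dots,k+1$ define a flag $\bU^u$ by
\[
U^u_i:=S_{i+u}\cup S'_i,\qquad\text{where }S_l:=\varnothing\text{ for }l>k.
\]
Then $\bU^0=\bS$ and $\bU^{k+1}=\bS'$, and always $\bS\supseteq\bU^u\supseteq\bS'$.
All entries occur in $\bC$, so $(\bU^u,f,\bU^u)\in E$.
For $u\geq1$, part (a) gives a route with value $f$ from $(v,\bU^u)$ to itself.
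It begins with a plain edge $(v,\bU^u)\rel{a}(x',\bW)$. We have
\[
U^{u-1}_{i+1}\subseteq U^u_i\rel{a}W_i\quad(i<k)
\qquad\text{and}\qquad
\bU^{u-1}\subseteq\bS\Rightarrow_{E^\sharp}\bS'\subseteq\bU^u\rel{a}\bW.
\]
Hence $(v,\bU^{u-1})\rel{a}(x',\bW)$ is a shift edge.
Substituting it for the first edge does not change the value.
The concatenation of these $k+1$ routes leads from $(v,\bS)$ to $(v,\bS')$ and has value
$f^{k+1}=f$.
\end{proof}

\begin{lemma}\label{l:tests}
The model $\cG$ satisfies {\rm(S2)}, and $(x,\bS)$ agrees with $\bar x$ on $\Psi$.
\end{lemma}
\begin{proof}
Let $\rho$ be a chosen route from $\bar x$ whose value contains an arrow $(S_0,m,S')$.
Reindex this arrow to constant flags of length $k+1$, and apply Lemma~\ref{l:realize}(a) at the
entry of $K(\rho)$.
We may replace the first edge of the resulting route by a jump edge from $(x,\bS)$.
This gives a route from $(x,\bS)$ with value $m$ whose paths project to paths of $\rho$.

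Apply this to the routes chosen for the demands of $S_0$.
Since $S_k\subseteq S_0$, we get (S2).
Apply it to the routes chosen for (S3) and the type $S_0$.
Together with (S1) for $\cB$, we get the hypotheses of Lemma~\ref{l:transfer} for $\Psi$.
\end{proof}

So for $\dia{\alpha}\chi\in\Phi$, whether a nonempty path of $\cG$ matches $\alpha$ depends
only on the $\eta$-image of its projection.
The next lemma shows that every type can answer every path, at a bounded cost in precision.

\begin{lemma}\label{l:answer}
Let $\pi$ be a nonempty path from $(x,\bS)$ to $(x',\bS')$ in $\cG$, and let $H\leq j\leq k$.
Let $(x,\bV)$ be a state with $\bV\subseteq\bS|j$, and let $t\in V_k$.
Then for some $j'\geq j-H$ there is a route from $(x,\bV)$ to $(x',\bS'|j')$ whose value
carries $t$, and whose paths all have the same projected $\eta$-image as $\pi$.
\end{lemma}
\begin{proof}
Fix a kind for each edge of $\pi$.
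Call a shift edge at a hub $v$ \emph{completed} if $\pi$ returns to $v$ before any further jump.
After an uncompleted shift, $\pi$ stays inside the loop of $v$ until it jumps or ends.
Hence each jump-free part of $\pi$ contains at most $H$ uncompleted shifts.

We follow $\pi$ edge by edge, updating $j$, $\bV$ and $t$ so that $\bV\subseteq\bS|j$ and
$t\in V_k$ hold for the current state $(x,\bS)$ of $\pi$.
Single edges are made into routes by using the whole set $Z$ at their target.
Let the next edge be $(x,\bS)\rel{a}(y,\bW)$.
\begin{itemize}
\item If it is plain, take the plain edge to $(y,\bW|j)$.
\item If it is a jump, take the jump edge to $(y,\bW)$, which exists because
$V_0\subseteq S_0$. Reset $j$ to $k$.
\item If it is an uncompleted shift, with $\bS\Rightarrow_{E_x^\sharp}\bU\rel{a}\bW$, go to
$(y,\bW|(j-1))$ and decrease $j$ by one. This is a shift edge, because for $i<k$
\[
V_{i+1}\subseteq S_{\min(i+1,j)}\rel{a}W_{\min(i,j-1)},\qquad
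\bV\subseteq\bS|(j-1)\Rightarrow_{E_x^\sharp}\bU|(j-1)\rel{a}\bW|(j-1).
\]
\item If it is a completed shift, with $\bU$ as before, then $\bV\Rightarrow_{E_x^\sharp}\bU|j$.
So $E_x^\sharp$ contains an arrow $(\bV,m,\bU|j)$ such that $m$ carries $t$.
Insert the route given by Lemma~\ref{l:realize}(b).
By~\eqref{e:range} it takes $t$ to a type in $U_j$.
Then take the plain edge from $(x,\bU|j)$ to $(y,\bW|j)$.
\end{itemize}
In each case the current type has an $a$-successor in the last entry of the new flag, and we
continue with it. So the value of the whole route carries the original $t$.
The bound on uncompleted shifts ensures that $j$ never becomes negative, and that its final
value is at least its original value minus $H$.

The projection of a path of our route is that of $\pi$ with some insertions.
Each inserted piece is a nonempty concatenation of paths of $\rho_v$ for some hub $v$.
It is placed just before a completed shift at $v$, where $\pi$ itself continues with a path of
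$\rho_v$. Making the insertions from left to right, we see from~\eqref{e:eta} that none of them
changes the $\eta$-image.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:up}]
It remains to verify (S3). We claim that for $\chi\in\Phi$, two states $(x,\bS)$ and $(x,\bV)$
agree on $\chi$ whenever $S_i=V_i$ for all $i\leq H\cdot\depth(\chi)$.
The atomic and Boolean cases are immediate.
Suppose $\dia{\alpha}\chi$ has a witness from $(x,\bS)$.
If the witness is empty, use Lemma~\ref{l:tests} for the tests and the induction hypothesis for
$\chi$. Otherwise apply Lemma~\ref{l:answer} with $j=H(\depth(\chi)+1)$ and any $t\in V_k$.
It gives a path from $(x,\bV)$ that matches $\alpha$, and its end satisfies $\chi$ by the
induction hypothesis. By symmetry the claim follows.

Now let $\dia{\alpha}\chi\in\Phi$ have a nonempty witness from $(x,\bS)$, and let $t\in S_k$.
Apply Lemma~\ref{l:answer} with $j=k$ and $\bV=\bS$.
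All paths of the resulting route match $\alpha$, and its value carries $t$.
Its end satisfies $\chi$ by the claim, since $k-H\geq H\cdot\depth(\chi)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Compute $\Sys_0$ from Lemma~\ref{l:top}, and put $\Sys_{i+1}:=\Sys_i^+$ for $i\leq n$.
By Lemmas~\ref{l:top}, \ref{l:down}, \ref{l:bottom} and~\ref{l:up}, each statement below
implies the next, and the last implies the first.
\begin{enumerate}
\item The implication $\phi\to\psi$ has no separator in $\Fm_n$.
\item $\Sys_0$ is weakly $n$-solvable.
\item $\Sys_{n+1}$ is weakly $(-1)$-solvable.
\item $\Sys_{n+1}$ is consistent.
\item $\Sys_{n+1}$ is strongly $(-1)$-solvable.
\item $\Sys_0$ is strongly $n$-solvable.
\end{enumerate}
The algorithm checks statement~4 by trying all sets of types.
By~\eqref{e:size}, the number of types of $\Sys_i$ is at most $(i+1)$-fold exponential in the
input, and its semigroup has at most $(i+2)$-fold exponential size.
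The tables of $\Sys_i$ and its consistency can be computed in $(i+2)$-fold exponential time.
Taking $i=n+1$ gives the bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:main}]
Let $\sigma=\voc(\phi)\cap\voc(\psi)$ and run the algorithm for $n=0,1,2,\dots$.
Every valid PDL implication has an interpolant~\cite{BGH26}, so some $n$ succeeds.
Then enumerate $\Fm_n$ until an interpolant appears.

For the second claim apply this to $\phi\to\phi$. The restriction to $\voc(\phi)$ costs nothing.
In a formula equivalent to $\phi$ we can replace all other letters by $\bot$, and all other
atomic programs by one occurring in $\phi$.
If $\phi$ contains no atomic program, it is equivalent to a Boolean formula over its letters.
\end{proof}

\section{Methodology}\label{s:method}

This note was worked out and written by a language model, starting from~\cite{Gat26}.
Its proofs have not been formalized in Lean, and the algorithm has not been implemented.
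Apart from standard facts about finite automata, Theorem~\ref{t:main} relies on three published
results: the filtration lemma, the exponential-time decidability of PDL, and Simon's
factorization theorem.
Craig interpolation for PDL is used only to show that the search in Corollary~\ref{c:main} ends.

\end{document}
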